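# Learning Quantum Halfspaces: Tight Bounds via Pauli Sums of Squares

Claude

*Autonomous unpublished manuscript*

## Abstract

A quantum halfspace is the measurement of the sign of a $k$-local Hamiltonian on $d$ qubits. It is the quantum counterpart of the perceptron. We study how hard it is to learn in the quantum probably approximately correct (QPAC) model, from noiseless data separated with margin $\gamma$. Classical halfspaces are learnable in polynomial time, and earlier results on $k$-qubit measurements suggest that the quantum problem might be similar.

We prove that it is not. For every $k\geq 3$ and Hamiltonians of norm $d^{O(k)}$, reaching loss $\epsilon$ with single-copy measurements takes $d^{\Theta(k\gamma^{-1/2}\log(1/\epsilon))}$ samples and time. The lower bound is unconditional. Joint measurements reduce the number of samples to a polynomial. However, if quantum-secure one-way functions exist, no polynomial-time algorithm reaches loss $0.49$, even for $k=2$ and inverse-polynomial margin. The proofs rest on (i) a convex upper bound on the loss, built from sums of squares of Pauli operators; and (ii) an exact embedding of any circuit with $T$ gates into a 2-local halfspace with margin of order $1/T^2$.

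## I. Introduction

Much of computational learning theory is built on halfspaces. The perceptron learns them in time polynomial in the inverse margin (Rosenblatt, 1958). Linear programming learns the sign of any degree-$k$ polynomial on $d$ bits in time $\mathrm{poly}(d^k,1/\epsilon)$, whatever the margin and the distribution (Blumer et al., 1989).

In the QPAC model (Heidari et al., 2021), each sample is one copy of a quantum state with a classical label, and a predictor is a measurement. Heidari and Szpankowski (2021) asked whether state collapse and measurement incompatibility make such learning harder than classical learning. For measurements that read $k\ll d$ qubits, they found that the sample complexity is logarithmic in $d$, as it is for juntas. Their algorithm estimates low-degree Pauli coefficients and outputs the sign of a low-degree operator.

This suggests taking as the concept class *all* measurements $\mathrm{sign}(H)$, where $H$ has Pauli degree at most $k$ and may involve every qubit. We call them quantum halfspaces. The class has only $d^{O(k)}$ parameters, but the classical algorithms do not carry over. To find a misclassified sample, one must measure it with the current hypothesis, and this can move the sample to the wrong side of the target.

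**Contributions:** We show that this obstacle cannot be avoided, and we determine its cost. Throughout the paper,
$$r:=\frac{\ln(1/\epsilon)}{\sqrt\gamma}.$$
Theorem 1 gives a learner with $d^{O(kr)}$ samples and time. It uses random single-qubit Pauli measurements and a classical convex program. Theorem 2 shows that $d^{\Omega(kr)}$ samples are necessary for $k\ge3$, even with arbitrary adaptive single-copy measurements. For $k=2$ it gives $2^{\Omega(r)}$. Theorem 3 rules out polynomial time for all quantum learners, under a standard cryptographic assumption. Its hard samples consist of a classical string and one logical qubit.

Two consequences follow. Quantum halfspaces are weakly but not strongly learnable in polynomial time, so the equivalence of Schapire (1990) fails for this class under the same assumption. They also separate joint from single-copy learners exponentially in sample complexity.

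### A. Related Works

General sample complexity bounds for QPAC are given by Magner and Padakandla (2024) and Heidari and Szpankowski (2024). Das and Magner (2026) compare joint and single-copy learners, and ask for a practically useful class that separates them.

The closest model to ours is the quantized neuron of He, Liu and Wilde (2026a,b), which applies an activation function to a parameterized local Hamiltonian. Quantum halfspaces are its zero-temperature limit. These works give gradient estimators, prove that an evaluation problem is BQP-complete, and leave trainability open. Hashimoto and Kawachi (2026) prove hardness of learning functions of Hamiltonians for *classical* learners. Kapoor et al. (2016) and Krivcenko et al. (2026) give quantum algorithms for *classical* halfspaces. Hardness results for classical halfspaces require noisy labels (e.g., Daniely, 2016). Ours do not.

We borrow several tools. One-sided Chebyshev approximation is used in learning by Klivans and Servedio (2008) and Kanade and Thaler (2014). Our convex program is a low-degree restriction of the variational formula for fidelity (Alberti, 1983; Watrous, 2013). The embedding uses the clock of Feynman (1986), and the change of clock basis that makes it exactly 2-local follows an idea of Nagaj (2012). Adding auxiliary data to examples to simplify the concept goes back to Kearns and Valiant (1994). Lemma 5 is a variant of the hidden-Pauli bounds of Huang et al. (2021) and Chen et al. (2021). The main new construction is Lemma 3.

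## II. Model Formulation

**Notations:** For $\mathbf s\in\{0,1,2,3\}^d$, let $\sigma^{\mathbf s}$ be the corresponding tensor product of Pauli operators, with $\sigma^0=I$. Let $|\mathbf s|$ be the number of nonzero entries of $\mathbf s$. The *degree* of $A=\sum_{\mathbf s}a_{\mathbf s}\sigma^{\mathbf s}$ is the largest $|\mathbf s|$ with $a_{\mathbf s}\neq0$. We write $\|A\|$ for the operator norm and $|A|_1:=\sum_{\mathbf s}|a_{\mathbf s}|$. Then $\|A\|\le |A|_1$ and $\sum_{\mathbf s}|a_{\mathbf s}|^2=2^{-d}\operatorname{tr}(A^\dagger A)$. Labels are $y\in\{+1,-1\}$, abbreviated to $\pm$. We assume $d\ge2$, $B\ge1$ and $\gamma,\epsilon,\delta\in(0,1/2]$.

### A. Quantum Learning Model

A *source* consists of unknown probabilities $p_+,p_-$ and unknown $d$-qubit states $\rho_+,\rho_-$. A sample is a label $y$, drawn with probability $p_y$, together with one copy of $\rho_y$. Samples are independent. The loss of a measurement $\mathcal M=\{M_+,M_-\}$ is
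$$L(\mathcal M)=p_+\operatorname{tr}(M_-\rho_+)+p_-\operatorname{tr}(M_+\rho_-).$$

**Definition 1 (Separable sources).** For a Hermitian $H$, let $E_y(H)$ be the span of the eigenvectors whose eigenvalues $\lambda$ satisfy $\gamma\le y\lambda\le1$. A source is *$(k,\gamma,B)$-separable* if there is a Hermitian $H$ of degree at most $k$ with $\|H\|\le B$ such that $\rho_y$ is supported on $E_y(H)$ for both $y$.

On such a source, $\mathrm{sign}(H)$ has zero loss. The margin $\gamma$ is measured against the range of $H$ on the data, and $B$ bounds the size of the weights. For diagonal $H$ and classical data, the definition says that a degree-$k$ polynomial $h$ satisfies $\gamma\le y\,h(x)\le1$ on every example.

**Definition 2 (Learners).** An algorithm *learns* a family of sources with loss $\epsilon$ if, on each source in the family, it outputs with probability at least $1-\delta$ a classical description of a measurement with loss at most $\epsilon$. It is a *single-copy* learner if it measures the samples one at a time and keeps only classical information between them.

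A single-copy measurement may act on all $d$ qubits, and may depend on the current label and on the past. The output need not be a halfspace. Running time includes the time to apply the output measurement. In the lower bounds we take $\delta=1/3$. They also apply to agnostic QPAC learning, which is a stronger requirement.

## III. Main Results

We begin with the upper bound, which is proved in Section III-C.

**Theorem 1.** *Algorithm 1 is a single-copy learner for $(k,\gamma,B)$-separable sources with loss $\epsilon$. Its number of samples and its running time are at most $(d^kB)^{O(r)}\log(1/\delta)$.*

The exponent is optimal. Below, $c>0$ is a sufficiently small absolute constant.

**Theorem 2.** *Let $\gamma,\epsilon\le c$. Every single-copy learner for $(k,\gamma,d^{2k})$-separable sources with loss $\epsilon$ needs*

1. *$d^{\Omega(kr)}$ samples, if $k\ge3$ and $d\ge(kr)^2$;*
2. *$2^{\Omega(r)}$ samples, if $k=2$ and $d\ge r$.*

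In the range of part 1, the single-copy complexity is therefore $d^{\Theta(kr)}$. In particular, it is not polynomial in $d$ and $1/\epsilon$, even for a small constant margin. Joint measurements change the sample complexity, as shown in Appendix C.

**Proposition 1.** *With joint measurements, $\mathrm{poly}(d^k,1/\epsilon,\log(B/\gamma),\log(1/\delta))$ samples suffice to learn $(k,\gamma,B)$-separable sources.*

For $k=2$, small constant $\epsilon$ and $r=d$, this is $\mathrm{poly}(d)$, while single-copy learners need $2^{\Omega(d)}$ samples. The next theorem shows that the computational difficulty remains.

**Theorem 3.** *The following statements hold for quantum learners with arbitrary joint measurements.*

1. *Assume that quantum-secure one-way functions exist. For every $a>0$ there is $b>0$ such that no $\mathrm{poly}(d)$-time algorithm learns $(2,d^{-a},1)$-separable sources with loss $\frac12-d^{-b}$.*
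2. *Let $\gamma,\epsilon\le c$ and $d\ge r$. Suppose that $(2,\gamma,d^4)$-separable sources are learnable with loss $\epsilon$ in time $t$. Then Boolean circuits with at most $cr$ gates on $\lfloor d/2\rfloor$ inputs are learnable with loss $\frac12-\epsilon$ in quantum time $\mathrm{poly}(t,d)$, from classical examples under any distribution.*

No $d^{o(s)}$-time algorithm is known for weakly learning circuits with $s$ gates, even for the parity-plus-majority juntas of Blum et al. (1993). By part 2, time $d^{o(r)}$ for 2-local halfspaces would give one.

### A. Pauli Sums of Squares and the Loss

The loss of $\mathrm{sign}(H)$ is not convex in $H$. We replace it by a convex function of a larger set of variables. Let
$$D:=\left\lceil\frac{\ln(64/\epsilon)}{2\sqrt\gamma}\right\rceil,\qquad \mathcal S:=\{\mathbf s:|\mathbf s|\le kD\},\qquad N:=|\mathcal S|,\qquad R:=4(14B)^{2D}.$$
Then $D=O(r)$ and $N\le(3d+1)^{kD}$. For a real symmetric matrix $X\succeq0$ indexed by $\{\pm\}\times\mathcal S$, define
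$$K_{yy'}:=\sum_{\mathbf s,\mathbf t\in\mathcal S}X_{(y,\mathbf s),(y',\mathbf t)}\,\sigma^{\mathbf s}\sigma^{\mathbf t},\qquad \xi:=|K_{+-}-I|_1,$$
$$\Phi(X):=p_+\operatorname{tr}(\rho_+K_{++})+p_-\operatorname{tr}(\rho_-K_{--})+\xi. \tag{1}$$
The function $\Phi$ is convex. Our first lemma turns any $X$ into a predictor.

**Lemma 1.** *The operator $K:=K_{++}+\xi I$ is positive definite. Let $g:(0,\infty)\to[0,1]$ satisfy $g\ge1-\eta$ on $(0,\frac12]$ and $g\le\eta$ on $[2,\infty)$. Then the measurement with $M_+=g(K)$ has loss at most $2\Phi(X)+\eta$.*

*Proof.* Write $X=\sum_ix_ix_i^{\top}$ with real vectors $x_i$, and let $Z_{i,y}:=\sum_{\mathbf s}x_i(y,\mathbf s)\sigma^{\mathbf s}$. These operators are Hermitian and $K_{yy'}=\sum_iZ_{i,y}Z_{i,y'}$. Hence the block operator $(K_{yy'})$ is positive semidefinite. Put $K':=K_{--}+\xi I$. Since $\|I-K_{+-}\|\le\xi$,
$$\begin{pmatrix}K&I\\ I&K'\end{pmatrix}=\begin{pmatrix}K_{++}&K_{+-}\\ K_{-+}&K_{--}\end{pmatrix}+\begin{pmatrix}\xi I&I-K_{+-}\\ I-K_{-+}&\xi I\end{pmatrix}\succeq0.$$
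If $K\psi=0$, then $(\psi,0)$ lies in the kernel of this operator, which forces $\psi=0$. So $K\succ0$, and the Schur complement gives $K^{-1}\preceq K'$. For $x>0$ we have $1-g(x)\le\eta+2x$ and $g(x)\le\eta+2/x$. The loss is therefore at most
$$\eta+2p_+\operatorname{tr}(\rho_+K)+2p_-\operatorname{tr}(\rho_-K')=\eta+2\Phi(X).\qquad\square$$

**Lemma 2.** *For a $(k,\gamma,B)$-separable source, there is $X^*\succeq0$ with $\operatorname{tr}X^*\le R$ and $\Phi(X^*)\le\epsilon/16$.*

*Proof.* Let $H$ be as in Definition 1. Let $\mathsf T_D$ be the Chebyshev polynomial of degree $D$, and put $h(x):=\mathsf T_D\big(\frac{1+\gamma-2x}{1-\gamma}\big)$. Then $|h|\le1$ on $[\gamma,1]$. For $x\le0$,
$$h(x)\ge h(0)\ge\frac12\Big(\frac{1+\sqrt\gamma}{1-\sqrt\gamma}\Big)^D\ge\frac12e^{2D\sqrt\gamma}\ge\frac{32}{\epsilon}.$$
Let $F(x):=(1+h(x)^2)/h(0)$. We have $F\ge1/h(0)$ everywhere and $F\ge h(0)$ on $(-\infty,0]$. Thus $F(x)F(-x)\ge1$ for every real $x$.

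A symmetric matrix of real univariate polynomials that is positive semidefinite at every real point is a finite sum of outer products of real polynomial vectors (Choi et al., 1980). Hence
$$\begin{pmatrix}F(x)&1\\1&F(-x)\end{pmatrix}=\sum_i\begin{pmatrix}z_{i,+}(x)\\ z_{i,-}(x)\end{pmatrix}\begin{pmatrix}z_{i,+}(x)&z_{i,-}(x)\end{pmatrix}.$$
The diagonal entries show that $\deg z_{i,y}\le D$. So $z_{i,y}(H)$ is Hermitian of degree at most $kD$. Let $x_i(y,\cdot)$ be its vector of Pauli coefficients, and set $X^*:=\sum_ix_ix_i^\top$. Then $K_{yy}=F(yH)$ and $K_{+-}=I$. Since $\rho_y$ is supported on $E_y(H)$, we get $\Phi(X^*)\le2/h(0)\le\epsilon/16$.

For $|x|\le B$, the argument of $\mathsf T_D$ has modulus at most $7B$, so $|h(x)|\le(14B)^D$. By Parseval's identity, $\operatorname{tr}X^*=2^{-d}\operatorname{tr}(F(H)+F(-H))\le R$. $\square$

### B. Estimating the Pauli Coefficients

Up to a phase, each product $\sigma^{\mathbf s}\sigma^{\mathbf t}$ above is a Pauli operator of degree at most $2kD$. So $\Phi$ depends on the source only through the at most $2N^2$ numbers
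$$f_{y,\mathbf s}:=p_y\operatorname{tr}(\rho_y\sigma^{\mathbf s}),\qquad|\mathbf s|\le2kD.$$
We estimate them with random Pauli measurements (Huang et al., 2020; Heidari and Szpankowski, 2021). Qubit $j$ of sample $i$ is measured in a uniformly random basis $\sigma^{b_{ij}}$, $b_{ij}\in\{1,2,3\}$, with outcome $z_{ij}=\pm1$. Set
$$\hat f_{y,\mathbf s}:=\frac1n\sum_{i=1}^n\mathbf 1\{y_i=y\}\prod_{j:s_j\ne0}\big(3z_{ij}\,\mathbf 1\{b_{ij}=s_j\}\big). \tag{2}$$
Each summand has mean $f_{y,\mathbf s}$ and modulus at most $3^{|\mathbf s|}\le N^2$. By Hoeffding's inequality, with $n=O(N^4\tau^{-2}\log(N/\delta))$ samples, all errors are at most $\tau$ with probability at least $1-\delta$.

Let $\hat\Phi$ be (1) with these estimates in place of the true values, and take $\tau:=\epsilon/(32NR)$. For $X\succeq0$, the absolute values of the entries sum to at most $2N\operatorname{tr}X$. Therefore, with probability at least $1-\delta$,
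$$|\hat\Phi(X)-\Phi(X)|\le\epsilon/16\quad\text{for all }X\succeq0\text{ with }\operatorname{tr}X\le R. \tag{3}$$

### C. Algorithm and Proof of Theorem 1

> **Algorithm 1: Learning quantum halfspaces**
>
> **Input:** $k,\gamma,B,\epsilon$, and $n$ samples.
>
> 1. Measure every qubit in a random Pauli basis and compute the estimates (2).
> 2. Find $\hat X$ that minimizes $\hat\Phi$, to within $\epsilon/16$, over $\{X\succeq0:\operatorname{tr}X\le R\}$.
> 3. Form $K=K_{++}+\xi I$ from $\hat X$.
>
> **Output:** The measurement that estimates the eigenvalue of $K$ to within $1/4$ by phase estimation, and predicts $+1$ if and only if the estimate is below $1$.

**Proof of Theorem 1:** By (3) and Lemma 2, $\Phi(\hat X)\le\Phi(X^*)+3\epsilon/16\le\epsilon/4$. Run phase estimation with failure probability $\eta=\epsilon/4$. With exact evolution under $K$, the resulting effect $M_+$ is a function $g(K)$ as in Lemma 1, so the loss is at most $3\epsilon/4$.

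The operator $K$ has at most $N^2$ Pauli terms, and $|K|_1\le4NR+1$. Product formulas (Lloyd, 1996) therefore implement the measurement with additional error $\epsilon/4$ in time $\mathrm{poly}(N,R,1/\epsilon)$. Step 2 minimizes a convex function with Lipschitz constant $\mathrm{poly}(N)$ over a set of diameter at most $2R$. Projected subgradient descent does this in time $\mathrm{poly}(N,R,1/\epsilon)$. Finally, $N$, $R$ and $1/\epsilon$ are all at most $(d^kB)^{O(r)}$. $\square$

### D. Embedding Circuits in Halfspaces

Both lower bounds come from one reduction. We attach to each sample of a hard learning problem a hint $\phi_y$ that depends only on its label. The two hints overlap, so they cannot reveal the label reliably. Nevertheless, they make the data exactly separable by a local Hamiltonian.

**Definition 3 (Programs).** A *program* of length $T$ acts on a work register and on one more qubit, the *bus*. It consists of a nonzero subspace $\mathcal V$ of the work register, unitaries $U_0,\dots,U_T$ on the bus, and Hermitian operators $O_1,\dots,O_T$ on the work register. Each $O_j$ preserves $\mathcal V$ and satisfies $O_j^2=I$ on $\mathcal V$. Let $\Pi_+:=|0\rangle\langle0|$, $\Pi_-:=|1\rangle\langle1|$ and $\Lambda(O):=\Pi_+\otimes I+\Pi_-\otimes O$. We denote by $\mathcal V_y$ the subspace of all $\psi\in\mathcal V$ for which
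$$U_T\Lambda(O_T)\cdots U_1\Lambda(O_1)U_0\,(|0\rangle\otimes\psi)$$
lies in the range of $\Pi_y\otimes I$.

**Example 1.** A quantum circuit with $s$ single-qubit and CNOT gates is a program of length $O(s)$ in which every $O_j$ is a single-qubit Pauli operator. Indeed, $\Lambda(\sigma^1_i)$ is a CNOT from the bus to qubit $i$. Conjugating $\Lambda(\sigma^3_i)$ by Hadamard gates on the bus gives the opposite CNOT. Three such gates swap qubit $i$ with the bus. To apply a gate, we swap its qubit (or its control) into the bus, act, and swap back. At the end we swap the output qubit into the bus. By reversible simulation, a Boolean circuit for $f$ with $s$ gates gives such a program with $|x,0\cdots0\rangle\in\mathcal V_{f(x)}$.

**Theorem 4.** *Let $k\ge2$, $T\ge1$ and $\kappa:=e^{-160T\sqrt\gamma}$. On $8T+8$ clock qubits, define*
$$\phi_y:=\Big(\sqrt{\tfrac{1+\kappa}2}\,|10\rangle+y\sqrt{\tfrac{1-\kappa}2}\,|01\rangle\Big)\otimes|0\cdots0\rangle,$$
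*so that $\langle\phi_+|\phi_-\rangle=\kappa$. Consider any program of length $T$ whose operators $O_j$ have degree at most $k-1$. There is a Hermitian $H$ of degree at most $k$ on the clock and work qubits such that*
$$\phi_y\otimes\mathcal V_y\subseteq E_y(H)\ \text{ for both }y,\qquad\|H\|=O\big(T^2\gamma^{-1/2}\max_j\|O_j\|\big).$$

The key step is the next lemma, proved in Appendix A. It gives a chain whose far end decides which of two overlapping vectors at the near end has energy of a definite sign.

**Lemma 3.** *Let $m\ge2$ and $0<\kappa\le e^{-40m\sqrt\gamma}$. There exist an orthogonal sum $\mathcal L=\mathcal L_1\oplus\cdots\oplus\mathcal L_m$ of two-dimensional spaces, with projectors $P_t$, Hermitian operators $A_\pm$ on $\mathcal L$, and unit vectors $\chi_\pm\in\mathcal L_1$ such that:*

1. *$P_sA_\pm P_t=0$ whenever $|s-t|>1$, and $A_+-A_-=P_m(A_+-A_-)P_m$;*
2. *$\chi_y\in E_y(A_y)$ for both $y$, and $\langle\chi_+|\chi_-\rangle=\kappa$;*
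3. *$\|A_\pm\|\le3/\sqrt\gamma$.*

**Proof of Theorem 4:** Apply Lemma 3 with $m=2T+2\le4T$. For $(s,t)\ne(m,m)$, the block $A_{s,t}:=P_sA_\pm P_t$ does not depend on the sign. List the $m-1$ steps of the program as $V_{2j+1}:=U_j\otimes I$ and $V_{2j}:=\Lambda(O_j)$. On $\mathcal L\otimes\text{bus}\otimes\text{work}$, define
$$\tilde H:=\sum_{t<m}\Big(A_{t,t}\otimes I+A_{t+1,t}\otimes V_t+A_{t,t+1}\otimes V_t^\dagger\Big)+\sum_{y}P_mA_yP_m\otimes\Pi_y\otimes I.$$

Fix a unit vector $\psi\in\mathcal V_y$, and let $\psi_1:=|0\rangle\otimes\psi$ and $\psi_{t+1}:=V_t\psi_t$. By Definition 3, these are unit vectors, $V_t^\dagger\psi_{t+1}=\psi_t$, and $(\Pi_y\otimes I)\psi_m=\psi_m$. The map $\iota(w):=\sum_tP_tw\otimes\psi_t$ is an isometry. Substituting it into the definition of $\tilde H$ gives
$$\tilde H\,\iota=\iota\,A_y.$$
Since $\chi_y\in E_y(A_y)$, we conclude that
$$\chi_y\otimes|0\rangle\otimes\psi=\iota(\chi_y)\in E_y(\tilde H). \tag{4}$$

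It remains to write $\tilde H$ on qubits. We have $\tilde H=C_0\otimes I+\sum_{j=1}^TC_j\otimes O_j$, where the operators $C_j$ act on $\mathcal L\otimes\text{bus}$ and
$$C_j=(A_{2j+1,2j}+A_{2j,2j+1})\otimes\Pi_-\qquad(j\ge1).$$
For $j\ge1$, these are Hermitian, have rank at most four, and have mutually orthogonal supports. They all vanish on $\mathcal L_1\otimes\text{bus}$. Hence they are diagonal in a common orthonormal basis whose first two vectors are the normalizations of $(\chi_+\pm\chi_-)\otimes|0\rangle$. This basis has $4m=8T+8$ vectors.

Now use the *unary encoding*, in which the $a$-th basis vector becomes the string with a single $1$ in position $a$. It sends $\chi_y\otimes|0\rangle$ to $\phi_y$. For a Hermitian matrix $C$, let
$$\widehat C:=\sum_{a,b}C_{ab}\,\sigma_a^{\uparrow}\sigma_b^{\downarrow},\qquad\sigma^\uparrow=|1\rangle\langle0|,\quad\sigma^\downarrow=|0\rangle\langle1|. \tag{5}$$
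This Hermitian operator preserves the unary subspace and acts on it as $C$. Its norm is at most $\sum_{a,b}|C_{ab}|$. Its degree is at most two, and at most one if $C$ is diagonal.

Therefore $H:=\widehat C_0\otimes I+\sum_{j\ge1}\widehat C_j\otimes O_j$ has degree at most $k$ and acts as $\tilde H$ on an invariant subspace. The claimed inclusion follows from (4). The operator $C_0$ is block tridiagonal with blocks of norm $O(\gamma^{-1/2})$, so $\|\widehat C_0\|=O(T^2\gamma^{-1/2})$. For $j\ge1$, the rank bound gives $\|\widehat C_j\|=O(\gamma^{-1/2})$. The bound on $\|H\|$ follows. $\square$

The next lemma removes the hint from a learned predictor. Let
$$e(\kappa):=\tfrac12\big(1-\sqrt{1-\kappa^2}\big)\ge\kappa^2/4.$$
This is the least probability of error in distinguishing two equally likely pure states with overlap $\kappa$ (Helstrom, 1976).

**Lemma 4.** *Suppose that $\mathcal M$ has loss $\ell$ on the source with probabilities $p_y$ and states $|\phi_y\rangle\langle\phi_y|\otimes\rho_y$. Let $\mathcal M'$ attach $\phi_b$ to its input, for a uniformly random sign $b$, and then apply $\mathcal M$. On the source $(p_y,\rho_y)$, the loss of $\mathcal M'$ is at most $\frac12+\ell-e(\kappa)$.*

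*Proof.* Let $\hat y$ be the prediction and $\beta:=\Pr[\hat y=y\mid b\ne y]$. We have $\Pr[\hat y\ne y\mid b=y]=\ell$. The sample is independent of $b$, so $\hat y$ is the outcome of a fixed measurement of $\phi_b$. Thus $(\ell+\beta)/2=\Pr[\hat y\ne b]\ge e(\kappa)$. It follows that
$$\Pr[\hat y\ne y]=\frac{\ell+1-\beta}{2}\le\frac12+\ell-e(\kappa).\qquad\square$$

### E. Proof of Theorem 2

We embed the following problem. The lemma is proved in Appendix B.

**Lemma 5.** *For a non-identity Pauli operator $P$ on $w$ qubits, consider the source with $p_y=\frac12$ and $\rho_y=2^{-w}(I+yP)$. Let $\alpha\ge2^{1-w}$. A single-copy learner with loss $\frac12-\alpha$ for all these sources needs more than $2^w/25$ samples.*

Take $T:=\lfloor r/640\rfloor$ in Theorem 4. If $c$ is small enough and $d\ge r$, then
$$T\ge1+\log_2(1/\epsilon),\qquad e(\kappa)\ge\frac{\sqrt\epsilon}{4}\ge2\epsilon,\qquad\|H\|\le O(r^3)\max_j\|O_j\|\le d^4\max_j\|O_j\|. \tag{6}$$
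Let $U_0$ and $U_T$ be Hadamard gates, and let the other $U_j$ be identities. If $\psi\in\mathcal V$ satisfies $O_T\cdots O_1\psi=y\psi$, then $\psi\in\mathcal V_y$. We choose the $O_j$ so that their product represents $P$.

*The case $k=2$.* Let $w:=T$, let $\mathcal V$ be the whole space of $w$ qubits, and let $O_j$ be the $j$-th tensor factor of $P$. Theorem 4 uses $9T+8\le d$ qubits, and $\|H\|\le d^4$.

*The case $k\ge3$.* Let $\nu:=\lfloor(k-1)/2\rfloor$, and let $q$ be the largest power of two not exceeding $\sqrt d$. Set
$$w:=\nu T\log_2q=\Omega(kr\log d).$$
Split the $w$ qubits into $T$ groups, each made of $\nu$ blocks of $\log_2q$ qubits. Encode each block in unary on $q$ qubits, and let $\mathcal V$ be the image of this encoding. The factor of $P$ on one block is a Hermitian unitary matrix with $q$ nonzero entries. Its encoding (5) has degree at most two and norm at most $q$. Let $O_j$ be the tensor product of the $\nu$ encoded factors in group $j$. Then $O_j$ has degree at most $k-1$ and norm at most $d^{(k-1)/4}$. Theorem 4 uses $\nu Tq+8T+8\le d$ qubits, because $kr\le\sqrt d$. By (6), $\|H\|\le d^{2k}$.

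In both cases, take a sample of Lemma 5, encode it, attach $\phi_y$, and pad it to $d$ qubits. This operation acts on one sample and does not depend on $P$. The resulting source is $(k,\gamma,d^{2k})$-separable. By Lemma 4 and (6), a single-copy learner with loss $\epsilon$ gives a single-copy learner with loss $\frac12-\epsilon$ for the sources of Lemma 5. Since $w\ge T$, we have $\epsilon\ge2^{1-w}$. Hence more than $2^w/25$ samples are needed. $\square$

### F. Proof of Theorem 3

*Part 1.* Quantum-secure one-way functions give a family of functions $f:\{0,1\}^\lambda\to\{\pm1\}$ with polynomial-size circuits that is pseudorandom against quantum polynomial time (Goldreich et al., 1986; Håstad et al., 1999; Zhandry, 2012). By Example 1 and padding, all its members have programs of a common length $T=\mathrm{poly}(\lambda)\ge\lambda$ on $O(T)$ qubits.

Apply Theorem 4 with $k=2$ and $\sqrt\gamma=1/(160T^3)$. Then $\kappa=e^{-1/T^2}$, so
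$$e(\kappa)\ge\frac12-\frac1{\sqrt2\,T}.$$
Also $\|H\|=O(T^5)$. After rescaling $H$ to norm at most one, the margin is $\Omega(T^{-8})$. Fix an integer $u\ge\max(2,9/a)$, pad to $d:=T^u$ qubits, and set $b:=1/u$. For large $\lambda$ and uniformly random $x$, the states $\phi_{f(x)}\otimes|x,0\cdots0\rangle$ with labels $f(x)$ form a $(2,d^{-a},1)$-separable source. They can be prepared from the pairs $(x,f(x))$ without the key.

Suppose that a polynomial-time learner reaches loss $\frac12-d^{-b}=\frac12-\frac1T$. By Lemma 4, with probability at least $2/3$ we obtain an efficient predictor of $f$ with loss at most $\frac12-\frac1{4T}$. Given an oracle, run this procedure and test the predictor on $CT^2$ fresh random inputs, for a large constant $C$. Accept if the empirical loss is at most $\frac12-\frac1{8T}$.

By Hoeffding's inequality, a member of the family is accepted with probability at least $0.6$. For a truly random function, the test labels are independent of the predictions unless an input repeats, which has probability $o(1)$. So it is accepted with probability at most $0.1+o(1)$. This contradicts pseudorandomness.

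*Part 2.* Take $T=\lfloor r/640\rfloor$. For small $c$, Example 1 turns each circuit with at most $cr$ gates into a program of length $T$ with at most $T$ ancillas. Together with the clock, this uses at most $d/2+9T+8\le d$ qubits. By Theorem 4 and (6), attaching the hints gives a $(2,\gamma,d^4)$-separable source, whatever the input distribution. By Lemma 4 and (6), loss $\epsilon$ on this source gives loss at most $\frac12-\epsilon$ for the circuit. $\square$

**Remark (weak learning is easy).** A separable source satisfies $\sum_yy\,p_y\operatorname{tr}(\rho_yH)\ge\gamma$, and $|H|_1\le B(3d+1)^k$. So some observable $\pm\sigma^{\mathbf s}$ with $|\mathbf s|\le k$ has loss at most $\frac12-\gamma/(2B(3d+1)^k)$. The estimates (2) find an observable with half this advantage in time $\mathrm{poly}(d^k,B/\gamma)$. Thus $k$-qubit measurements give a weak learner on every separable source. By Theorem 3, this learner cannot be boosted in polynomial time.

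## Discussion and Future Directions

Halfspaces are a basic class for which quantum data is much harder than classical data. The margin, which does not affect the classical exponent, enters the quantum one as $\gamma^{-1/2}\log(1/\epsilon)$. For $k\ge3$, random single-qubit Pauli measurements achieve the best single-copy exponent up to a constant factor.

Several questions remain. Our lower bounds do not cover $k=1$, where $H$ is a classical halfspace in an unknown product basis. For $k=2$, the unconditional bounds differ by a factor $\log d$ in the exponent. The matching lower bound uses $B=d^{2k}$. Under the normalization $\|H\|\le1$, rescaling our 2-local instances gives $\exp(\gamma^{-\Omega(1)})$, and the best power of $\gamma$ is open. Finally, Theorem 1 assumes separable data, and it would be useful to know the right exponent under label noise.

## Appendix: Proof of the Technical Lemmas

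### A. Proof of Lemma 3

We take one chain with positive energies and one with negative energies. We then place them at an angle, chosen so that the two dynamics are consistent everywhere except at the last site.

**The chain.** Let $\theta:=2\sqrt{\gamma/(1-\gamma)}$. Then $2\sqrt\gamma\le\theta\le2$ and $14\theta\le40\sqrt\gamma$. Let $\mu:=2/\theta\ge1$ and $W:=\mathrm{diag}(\mu,1,\dots,1)$. Let $\Delta$ be the Laplacian of the path on $m$ vertices, and put
$$S:=W^{-1/2}\Delta W^{-1/2},\qquad J:=\frac{S+\theta^2I}{4+\theta^2}.$$
We have $0\preceq S\preceq4I$ and $\theta^2/(4+\theta^2)=\gamma$. So $J$ is real, symmetric and tridiagonal, with spectrum in $[\gamma,1]$.

Let $e_m$ be the last standard basis vector, $x(t):=e^{-t(S+\theta^2I)}e_m$, and
$$G_0:=\int_0^\infty x(t)x(t)^\top dt\succeq0.$$
Integrating the derivative of $x(t)x(t)^\top$ gives
$$(4+\theta^2)(JG_0+G_0J)=e_me_m^\top. \tag{7}$$

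**Bounding the overlap.** We claim that
$$(G_0)_{11}\ge e^{-13.5\,\theta(m-1)}\operatorname{tr}G_0. \tag{8}$$
For $z>0$, let $Q(z):=(S+zI)^{-1}=W^{1/2}(\Delta+zW)^{-1}W^{1/2}$. Then $\operatorname{tr}G_0=\frac12Q(\theta^2)_{mm}$. By the Cauchy–Schwarz inequality,
$$(G_0)_{11}\ge2\theta^2\Big(\int_0^\infty e^{-\theta^2t}x_1(t)\,dt\Big)^2=2\theta^2\,Q(2\theta^2)_{1m}^2.$$
Define $a_j=a_j(z)$ and $b_j=b_j(z)$ by
$$a_1=b_1=1,\qquad a_{j+1}=a_j+z\mu b_j,\qquad b_{j+1}=b_j+a_{j+1}/\mu.$$
Checking each row shows that $(\Delta+zW)a=z\mu b_me_m$. Hence
$$Q(z)_{1m}=\frac1{z\sqrt\mu\,b_m(z)},\qquad Q(z)_{mm}=\frac{a_m(z)}{z\mu\,b_m(z)},$$
and so
$$\frac{(G_0)_{11}}{\operatorname{tr}G_0}\ge\frac{b_m(\theta^2)}{b_m(2\theta^2)^2\,a_m(\theta^2)}.$$
For $z\le2\theta^2$ we have $z\mu\le4\theta$ and $1/\mu=\theta/2$. Each step of the recursion therefore multiplies $\max(a_j,b_j)$ by at most $(1+4\theta)(1+\theta/2)\le e^{4.5\theta}$. Since $b_m\ge1$, this proves (8).

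Set $G:=\kappa G_0/(G_0)_{11}$. Then $G_{11}=\kappa$. By (8) and $\kappa\le e^{-14\theta m}$, we have $\|G\|\le\operatorname{tr}G\le e^{-\theta}$. Thus
$$1-\|G\|\ge\frac{\theta}{1+\theta}\ge\frac23\sqrt\gamma. \tag{9}$$

**The two operators.** By (9), there is a Hilbert space $\mathcal L$ with a basis $u_1,\dots,u_m,v_1,\dots,v_m$ whose Gram matrix is $\begin{pmatrix}I&G\\ G&I\end{pmatrix}$. Define Hermitian operators $A_+$ and $A_-$ by their matrices of inner products $\langle\,\cdot\,|A_\pm|\,\cdot\,\rangle$ in this basis. These are, respectively,
$$\begin{pmatrix}J&JG\\ GJ&-J\end{pmatrix}\qquad\text{and}\qquad\begin{pmatrix}J&-GJ\\ -JG&-J\end{pmatrix}.$$
Both matrices are symmetric and have norm at most two. So $\|A_\pm\|\le2/(1-\|G\|)\le3/\sqrt\gamma$, which is property 3.

Taking inner products with all basis vectors shows that
$$A_+u_j=\sum_iJ_{ij}u_i,\qquad A_-v_j=-\sum_iJ_{ij}v_i. \tag{10}$$
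The vectors $u_j$ are orthonormal and span an invariant subspace on which $A_+$ acts as $J$. Likewise, $A_-$ acts as $-J$ on the span of the orthonormal vectors $v_j$. Hence $\chi_+:=u_1$ and $\chi_-:=v_1$ satisfy property 2.

Let $\mathcal F_t:=\mathrm{span}\{u_j,v_j:j\le t\}$, and let $\mathcal L_t$ be the orthogonal complement of $\mathcal F_{t-1}$ in $\mathcal F_t$. The two defining matrices differ only in their off-diagonal blocks, by $JG+GJ$. By (7), this is a multiple of $e_me_m^\top$. So $A_+-A_-$ vanishes on $\mathcal F_{m-1}$. Being Hermitian, it is supported on $\mathcal L_m$.

In particular, for $j<m$, each equation in (10) holds for both operators. Since $J$ is tridiagonal, $A_\pm\mathcal F_t\subseteq\mathcal F_{t+1}$ for $t<m$. Thus $P_sA_\pm P_t=0$ for $s>t+1$, and taking adjoints gives the same for $t>s+1$. This is property 1. $\square$

### B. Proof of Lemma 5

Suppose that the learner uses $n$ samples, where $v:=n2^{-w}\le1/25$. Its transcript consists of its random choices, the labels and the measurement outcomes. Let $\mathbb Q_P$ be the law of the transcript on the source given by $P$. Let $\mathbb Q$ be its law when the labels are uniform and every state is $2^{-w}I$.

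Let $M_i$ be the effect observed in round $i$ (its density, if the outcomes are continuous). Put $\omega_i:=M_i/\operatorname{tr}M_i$ and $\zeta_i:=y_i\operatorname{tr}(P\omega_i)$. Then
$$\frac{d\mathbb Q_P}{d\mathbb Q}=\prod_{i=1}^n(1+\zeta_i).$$
Under $\mathbb Q$, the $\zeta_i$ are martingale differences, because $\operatorname{tr}P=0$. For a fixed transcript and a uniformly random $P\ne I$, Parseval's identity gives
$$\mathbb E_P\,\zeta_i^2=\frac{2^w\operatorname{tr}(\omega_i^2)-1}{4^w-1}\le2^{-w}.$$

Next, we have
$$\Big(1-\prod_i(1+\zeta_i)\Big)_+\le\Big|\sum_i\zeta_i\Big|+4\sum_i\zeta_i^2.$$
This is immediate if $\sum_i\zeta_i^2\ge1/4$. Otherwise every $|\zeta_i|\le1/2$, and it follows from $1-x\le-\ln x$ and $\ln(1+\zeta)\ge\zeta-\zeta^2$. The $\mathbb Q$-expectation of the left side is the total variation distance. Averaging over $P$ and using the orthogonality of martingale differences, we obtain
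$$\mathbb E_P\,\mathrm{TV}(\mathbb Q_P,\mathbb Q)\le\sqrt v+4v\le0.36.$$

On the source given by $P$, a measurement $\{M_+,M_-\}$ has loss $\frac12-\frac12g_P$, where $g_P$ is the Pauli coefficient of $M_+-M_-$ at $P$. Since $\sum_Pg_P^2\le1$, the loss is at most $\frac12-\alpha$ for at most $1/(4\alpha^2)\le4^w/16$ choices of $P$. These form at most $1/12$ of all choices. Under $\mathbb Q$, the output is independent of $P$. So the success probability under $\mathbb Q_P$, averaged over $P$, is at most $0.36+1/12<2/3$. This is a contradiction. $\square$

### C. Proof of Proposition 1

The operator $H$ has at most $N_k:=(3d+1)^k$ Pauli coefficients, each in $[-B,B]$. Round them to a grid of spacing $\gamma\sqrt{\epsilon/3}/N_k$. The result $H'$ satisfies $\|H-H'\|\le\gamma\sqrt{\epsilon/3}$.

Let $\Pi$ be the spectral projector of $H$ on $[\gamma,\infty)$, and let $\Pi'$ be that of $H'$ on $(-\infty,0]$. The theorem of Davis and Kahan (1970) gives $\|\Pi'\Pi\|\le\|H-H'\|/\gamma$. The same holds with the signs reversed. Hence $\mathrm{sign}(H')$ has loss at most $\epsilon/3$.

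The grid gives $M$ candidate measurements, with $\log M=O(N_k\log(N_kB/(\gamma\epsilon)))$. The loss of each candidate is the expectation of an effect on the labeled sample, which is a state of $d+1$ qubits. Shadow tomography (Aaronson, 2018) estimates all $M$ expectations to within $\epsilon/3$, with probability at least $1-\delta$, from $\mathrm{poly}(\log M,d,1/\epsilon,\log(1/\delta))$ copies. The candidate with the smallest estimate has loss at most $\epsilon$. $\square$
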